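# Shortest lists for power laws in rank-based queuing models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barabási queuing model yields a $1/t$ waiting time distribution with only two tasks, whereas its $t^{-3/2}$ laws emerge in long lists. We determine, up to constant factors, the list length needed to sustain a given power law. We treat the steady state of all protocols that replace one task per step, its priority rank being drawn independently from a fixed distribution that allows both extreme ranks. The power law must hold, within a sufficiently large fixed factor, over a ratio $R$ of times. Its amplitude and onset are arbitrary. For a waiting time exponent $\alpha\ge0$, the minimal length is of order $R^{|2-\alpha|}$, except at $\alpha=0,1,2$, where it is of order $R$, $1$ and $\ln R$, respectively. For avalanche durations, exponents $0<\beta<1/2$ cannot persist over long ranges. For each $\beta\ge1/2$, the minimal length is of order $\sqrt R$, or of order $R$ if a higher priority is never a disadvantage.

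## I. Introduction

The delays with which people answer messages or complete other tasks are often distributed over many decades [1,2]. The Barabási queuing model (BQM) attributes this to priorities [1]. A list holds $L$ tasks. At every step, the task of highest priority is executed with probability $p$, and a uniformly chosen task is executed otherwise. A task with a fresh random priority fills the vacancy.

For $L=2$, the steady [3] and transient [4] regimes are solved, and the steady waiting times follow a $1/t$ law whose range diverges as $p\to1$. Anteneodo [5] treated arbitrary $L$ through a master equation for the number of tasks above a threshold. That work reported a waiting time exponent $3/2$ in simulations of long lists. It also derived the exponent $3/2$ for avalanches and observed that their scaling region widens with $L$. The same exponent arises from diffusion in queues of variable length [6]. More recently, Vazquez [7] computed waiting times for any $L$, in a version with discrete priorities, from a birth-and-death chain attached to a tagged task. In a related move-to-front list, Vajna, Tóth and Kertész [8] obtained tunable exponents in the limit of infinite length.

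These works leave open whether a better selection rule could give the same laws, or other ones, on much shorter lists. The known general constraint is the sum rule that equates the mean waiting time with $L$ [3,7]. It cannot settle the question, because a power law of small amplitude contributes little to the mean. Indeed, this is how the two-task $1/t$ law attains an unlimited range. Here we prove lower bounds on $L$ that hold for every amplitude, and we construct protocols that attain them.

By a *protocol* we mean a probability vector $(w_1,\dots,w_L)$ with $L\ge2$ and $w_1,w_L>0$. At each step, independently of the past, the task with the $k$th highest priority is replaced with probability $w_k$. New priorities are independent and continuously distributed, so we may take them uniform on $(0,1)$. These are rank-driven processes in the sense of Ref. [9]. A protocol is *monotone* if $w_1\ge\dots\ge w_L$. The BQM with $p<1$ is the monotone protocol $w_k=p\delta_{k1}+(1-p)/L$.

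Let $R\ge2$ be an integer. A sequence $f$ has *exponent $\alpha$ over range $R$, with tolerance $K$*, if for some $A>0$ and some integer $t_0\ge1$,

$$K^{-1}At^{-\alpha}\le f(t)\le KAt^{-\alpha}\qquad(t_0\le t\le Rt_0).\tag{1}$$

The table gives the order of the smallest $L$ compatible with Eq. (1) in the steady state. The lower bounds hold for every fixed $K$. The matching examples have a tolerance that depends only on the exponent.

| Quantity | Exponent | All protocols | Monotone protocols |
|---|---|---|---|
| Waiting time | $\alpha=0$ | $R$ | $R$ |
| Waiting time | $\alpha=1$ | $1$ | $1$ |
| Waiting time | $\alpha=2$ | $\ln R$ | $\ln R$ |
| Waiting time | any other $\alpha>0$ | $R^{\lvert2-\alpha\rvert}$ | $R^{\lvert2-\alpha\rvert}$ |
| Avalanche duration | $0<\beta<1/2$ | impossible for large $R$ | impossible for large $R$ |
| Avalanche duration | $\beta\ge1/2$ | $\sqrt R$ | $R$ |

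Section II extends the master equation of Ref. [5] to all protocols and estimates its relaxation rate. Sections III and IV prove the results for waiting times and avalanches, respectively. Section V discusses their scope.

We write $c,C$ for positive constants that may change from line to line, and $\asymp$ for equality up to such factors. They are absolute in the lemmas and in the Proposition. Elsewhere they may depend on the exponent and the tolerance, and on $p$ where indicated.

## II. Exact treatment

Every protocol has a unique steady state. To see this, suppose that the top task is executed $L$ times while the arrivals fall below $1/2$, and then the bottom task $L$ times while they fall above $1/2$. This event has a fixed positive probability and erases the initial list, so Doeblin's condition holds.

Write $\bar y=1-y$ and $\epsilon_n=\sum_{k>n}w_k$. For a threshold $0<x<1$, put

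$$h=x\bar x,\qquad u=\ln(x/\bar x),\qquad \theta_j=\ln(\epsilon_j/\bar\epsilon_j)\quad(1\le j\le L-1).$$

We regard functions of $x$ also as functions of $u$, noting that $dx=h\,du$ and $|d\ln h/du|\le1$. The numbers $\theta_1\ge\dots\ge\theta_{L-1}$, counted with multiplicity, will be called *marks*. Any nonincreasing sequence of marks defines a protocol.

The number $n$ of priorities above $x$ increases by one with probability $a_n=\bar x\epsilon_n$ and decreases by one with probability $b_n=x\bar\epsilon_n$. Its master equation is

$$P_{n,t+1}=a_{n-1}P_{n-1,t}+(1-a_n-b_n)P_{n,t}+b_{n+1}P_{n+1,t}.\tag{2}$$

Let $P_n$ be the steady solution. The probability that $m$ of the $L-1$ old tasks lie above $x$ is $\pi_m=\epsilon_mP_m+\bar\epsilon_{m+1}P_{m+1}$. With $\pi_{-1}=\pi_L=0$, detailed balance gives

$$h\pi_m=a_mP_m=b_{m+1}P_{m+1},\qquad P_n=x\pi_n+\bar x\pi_{n-1},\qquad \frac{\pi_m}{\pi_{m-1}}=\frac{a_m}{b_m}=e^{\theta_m-u}.\tag{3}$$

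Hence $\pi$ is unimodal, with a maximum at $m^*(u)=\#\{j:\theta_j>u\}$.

Now tag a new task of priority $x$ and, as in Ref. [7], follow its rank. The number $m$ of tasks above it initially has law $\pi$. In one step, the task is executed with probability $w_{m+1}$, while $m$ increases with probability $a_{m+1}$ and decreases with probability $b_m$. These probabilities add up to $a_m+b_{m+1}$.

By Eq. (3), this killed chain is reversible with respect to $\pi$. Its symmetrized transition matrix is $I-H$, where $H=B^{T}B$ and $B:\mathbb R^L\to\mathbb R^{L+1}$ is given by

$$(Bg)_n=\sqrt{a_n}\,g_n-\sqrt{b_n}\,g_{n-1}\qquad(0\le n\le L),\tag{4}$$

with $g_{-1}=g_L=0$. The two terms in Eq. (4) define operators of norm at most $\sqrt{\bar x}$ and $\sqrt x$, respectively. Moreover, $B$ is injective and $(Bg)_n^2\le\bar xg_n^2+xg_{n-1}^2$. Thus the eigenvalues of $H$ lie in $(0,1]$.

Let $\mu_x$ be the spectral measure of $H$ in the unit vector $\psi_m=\sqrt{\pi_m}$. The probability $r_t(x)$ that the tagged task waits exactly $t$ steps, and the waiting time distribution $P_w$, are then

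$$r_t(x)=\int\lambda(1-\lambda)^{t-1}\mu_x(d\lambda),\qquad P_w(t)=\int_0^1r_t(x)\,dx.\tag{5}$$

In particular, $P_w$ is nonincreasing.

The symmetrized matrix of Eq. (2) is $I-BB^{T}$, so the two chains have the same nonzero relaxation rates. This is an instance of the intertwining of birth-and-death chains [10]. For any function $F$, Eq. (3) gives

$$\big(B^{T}(\sqrt P\,F)\big)_m=-\sqrt{h\pi_m}\,(F_{m+1}-F_m).\tag{6}$$

Take $F_n=n-\langle n\rangle$. Then $\sqrt P\,F$ is orthogonal to the kernel of $B^T$, so it equals $-\sqrt h\,BH^{-1}\psi$. Also, $P_{n+1}/P_n$ is proportional to $e^{-u}$, whence $\mathrm{Var}(n)=-d\langle n\rangle/du$. Taking norms and then integrating over $x$, we recover the sum rule:

$$\int\frac{\mu_x(d\lambda)}{\lambda}=\frac{\mathrm{Var}(n)}{h},\qquad\sum_{t\ge1}tP_w(t)=L.\tag{7}$$

Since the marks may be arranged very irregularly, we need a local length scale. We adapt the critical radius used for Schrödinger operators [11]. Let $d_N(u)$ be the distance from $u$ to the $N$th nearest mark, and define

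$$\ell(u)=\min\Big\{1,\ \min_{1\le N<L}\max\big(1/N,\,d_N(u)\big)\Big\},\qquad\Lambda=h\ell^2.\tag{8}$$

The function $\ell$ is 1-Lipschitz, and $\ell\ge1/L$. At most $1/\ell$ marks lie at distance less than $\ell$ from $u$. Therefore, by Eq. (3), for $k\ge0$,

$$\pi_{m+k}\le e^{1-k\ell}\pi_m\quad(m\ge m^*),\qquad\pi_{m-k}\le e^{1-k\ell}\pi_m\quad(m\le m^*).\tag{9}$$

Call $u$ *covered* if $d_1(u)\le1$. An uncovered point has $\ell=1$ and $\Lambda=h$. At a covered point, the $N=\lceil1/\ell\rceil$ nearest marks are within distance $\ell$. Since $N\ell\le2$, there is an $i$ with $0\le i\le m^*\le i+N<L$ such that

$$\pi_m\ge e^{-2}\pi_{m^*}\qquad(i\le m\le i+N).\tag{10}$$

Equations (9) and (10) imply $\pi_{m^*}\asymp\ell$ at covered points. At uncovered points the same follows from Eq. (9) alone.

The next estimate is a discrete form of the known relation between spectral gap and variance for log-concave laws [12].

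**Lemma 1.** *All eigenvalues of $H$ are at least $c\Lambda$. If $u$ is covered, then $\mu_x([c\Lambda,C\Lambda])\ge c$.*

*Proof.* For $n>m^*$ we have $P_n\le\pi_{n-1}$, so Eq. (9) gives

$$\sqrt{P_n}\,|F_n-F_{m^*}|\le\sum_{m=m^*}^{n-1}e^{[1-(n-1-m)\ell]/2}\sqrt{\pi_m}\,|F_{m+1}-F_m|.$$

For $n<m^*$, the analogous bound follows from $P_n\le\pi_n$. Young's convolution inequality yields

$$\mathrm{Var}(F)\le C\ell^{-2}\sum_m\pi_m(F_{m+1}-F_m)^2.$$

By Eq. (6), this proves the first claim.

If $u$ is covered, Eq. (10) and $\pi_{m^*}\asymp\ell$ give $\mathrm{Var}(n)\ge c\ell^{-2}$. Hence $\int\lambda^{-1}d\mu_x\ge c'/\Lambda$ by Eq. (7). Eigenvalues above $2\Lambda/c'$ contribute at most $c'/(2\Lambda)$ to this integral. The others satisfy $\lambda^{-1}\le C/\Lambda$, so their total weight is bounded below. ∎

## III. Waiting time distribution

Let $\mathcal L_\alpha(R)$ equal $R$, $1$ and $\ln R$ for $\alpha=0,1,2$, respectively, and $R^{|2-\alpha|}$ for any other $\alpha>0$.

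**Theorem 1.** *Fix $\alpha\ge0$.*

*(i) If the steady waiting time distribution of a protocol has exponent $\alpha$ over range $R$ with tolerance $K$, then $L\ge c(\alpha,K)\,\mathcal L_\alpha(R)$.*

*(ii) There is a tolerance $K(\alpha)$ such that, for every $R$, this power law is realized by a monotone protocol with $L\le C(\alpha)\,\mathcal L_\alpha(R)$.*

By the sum rule, $t^2P_w(t)$ measures how many tasks in the list have waiting times of order $t$. We will show that, where this number stays well below one, $P_w$ is either flat or of order $1/t$, apart from an exponentially decaying remainder. Any other power law must therefore occupy part of the list at each of its time scales. We begin with two estimates.

**Lemma 2.** *There is a constant $0<c_0\le1/8$ such that, if $u$ is covered and $t\Lambda(u)\le c_0$, then $r_t(x)\ge c\Lambda(u)$ and $P_w(t)\ge c\Lambda(u)^2$.*

*Proof.* Consider the interval of length $\ell(u)/2$ that starts at $u$ and points toward a nearest mark (in either direction if $u$ is a mark). All its points are covered, and $h$ and $\ell$ vary on it by bounded factors. For small $c_0$, Lemma 1 and Eq. (5) give $r_t\ge c\Lambda(u)$ throughout it. Its length in the variable $x$ is at least $ch\ell\ge c\Lambda(u)$. ∎

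**Lemma 3.** *Every protocol satisfies $P_w(1)\le CJ$, where $J=\int_0^1\Lambda\,dx=\int h^2\ell^2\,du$.*

*Proof.* We have $r_1=\sum_m\pi_mw_{m+1}$, and $w_{m+1}$ is the length of the interval of thresholds for which $m^*=m$. Hence

$$P_w(1)=\iint\pi_{m^*(v)}(u)\,h(u)h(v)\,du\,dv.$$

By the reflection $x\to\bar x$, $w_k\to w_{L+1-k}$, it suffices to bound the part with $u<v$. By Eq. (3) and $\pi_{m^*}\le C\ell$, that part is at most $C\int h(v)G(v)\,dv$, where

$$G(v)=\int_{-\infty}^vh(u)\ell(u)e^{-D(u,v)}du,\qquad D(u,v)=\sum_{u<\theta_j\le v}(\theta_j-u).$$

As a function of $u$, $D$ is convex and nonincreasing, and it vanishes at $u=v$.

Call $v$ *dense* if $D(v-\tfrac12,v)\ge1$. For dense $v$, define $\delta=\delta(v)\le1/2$ by $D(v-\delta,v)=1$. Otherwise put $\delta=1/2$. In both cases $[v-\delta/2,v]$ contains at most $2/\delta$ marks. It follows from Eq. (8) that

$$\ell(z)\ge\delta/8\qquad\text{for }v-3\delta/8\le z\le v-\delta/8.\tag{11}$$

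Suppose that $v$ is dense. At least $1/\delta$ marks lie in $(v-\delta,v]$, so $\ell(u)\le\delta+v-u$. Convexity gives

$$D(u,v)\ge(v-u)/\delta-1.\tag{12}$$

Together with $h(u)\le h(v)e^{v-u}$, these bounds give $G(v)\le Ch(v)\delta^2$. Furthermore, by Eq. (11),

$$h(v)^2\delta^2\le C\int h(z)^2\ell(z)\,\mathbf 1\{|z-v|\le3\ell(z)\}\,dz.$$

Integration over $v$ shows that the dense points contribute at most $CJ$.

Let $v_*$ be the infimum of $|v|$ over the remaining points. Equation (11) gives $J\ge ch(v_*)^2$. Also $\int_{|u|\ge v_*}h\,du\le4h(v_*)$. It is therefore enough to show that $G(v)\le Ch(v_*)$ whenever $|v|\ge v_*$.

The part of $G(v)$ with $|u|\ge v_*$ obeys this bound. The part with $|u|<v_*$ is present only if $v\ge v_*$. Applying Eq. (12) to dense points that approach $v_*$ from below, we get $D(u,v)\ge2(v_*-u)-1$. Since $h(u)\le h(v_*)e^{v_*-u}$, this part also obeys the bound. ∎

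We can now state the restriction on the shape of $P_w$.

**Proposition.** *There are absolute constants $c_1,C_1$ with the following property. Let $t_1$ and $t_2\ge C_1t_1$ be positive integers, and suppose that $t^2P_w(t)\le c_1$ for $t_1\le t\le t_2$. Then either*

$$P_w(1)\le CP_w(t_2),\tag{13}$$

*or there is a number $\xi\ge0$ such that*

$$\frac{c\,\xi}{t}\le P_w(t)\le\frac{C\xi}{t}+CP_w(t_1)e^{-ct/t_1}\qquad(C_1t_1\le t\le t_2).\tag{14}$$

*Proof.* Put $s_i=c_0/t_i$. If a covered point had $s_2\le\Lambda\le s_1$, Lemma 2 with $t=\lfloor c_0/\Lambda\rfloor$ would give $t^2P_w(t)\ge c$. For small $c_1$, there is no such point.

Uncovered points have $\Lambda=h$. Hence the continuous function $\Lambda$ never equals $s_2$ on the interval $\{h>s_2\}$. This leaves two cases.

*First case: $\Lambda<s_2$ on that interval.* Since $\Lambda\le h$, we have $\Lambda\le s_2$ everywhere. By Lemma 2, the covered points contribute at most $CP_w(t_2)$ to $J$.

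Let $u_0$ be a point of least modulus in the closure of the uncovered set. Then $\ell(u_0)=1$, so $u_0\ne0$, because $h=1/4$ at $u=0$. Thus $u_0$ is a limit of covered points and is itself covered. The uncovered points contribute to $J$ at most

$$\int_{|u|\ge|u_0|}h^2\,du\le4h(u_0)^2=4\Lambda(u_0)^2\le CP_w(t_2),$$

again by Lemma 2. Lemma 3 now gives Eq. (13).

*Second case: $\Lambda>s_2$ on that interval.* The covered points of the interval then have $\Lambda>s_1$. Consequently, $\Lambda\ge\min(h,s_1)$ wherever $h>s_2$, and no mark has $s_2<h\le s_1$.

Let $x_i<1/2$ solve $x_i\bar x_i=s_i$, so that $s_i\le x_i\le2s_i$. There is an index $1\le k\le L$ with

$$\epsilon_k\le x_2,\qquad\epsilon_{k-1}>x_1.$$

Fix a small absolute constant $\kappa$, and take $C_1\ge16/\kappa$. Then $x_2\le\kappa x_1/8$. For $\kappa x_1\le x\le1-\kappa x_1$, all eigenvalues are at least $c/t_1$, by Lemma 1.

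Consider next $x\le\kappa x_1$. Let $\Pi$ project onto the coordinates $m<k$. The triangle inequality in Eq. (4) gives

$$\|Bg\|^2\ge\tfrac14x_1\|g\|^2\quad\text{if }\Pi g=g,\qquad\|Bg\|^2\le2(\epsilon_k+x)\|g\|^2\quad\text{if }\Pi g=0.$$

By the min-max principle, $H$ has $k$ eigenvalues of size at least $x_1/4$, and $L-k$ *slow* eigenvalues of size at most $2(\epsilon_k+x)$. If $k=L$, there are no slow eigenvalues and $\epsilon_k=0$. Assume therefore that $k<L$.

Let $E$ be the spectral projection onto the slow eigenvalues, and put $X=\Pi E$. Following the Davis–Kahan argument [13], we use the identity

$$(\Pi H\Pi)X=X(HE)-\Pi H(I-\Pi)E.$$

Here $\|\Pi H(I-\Pi)\|=\sqrt{a_kb_k}\le\sqrt{\epsilon_kx}$, and $\|HE\|\le x_1/8$ for small $\kappa$. Hence

$$\|X\|\le8\sqrt{\epsilon_kx}/x_1\le8\kappa\sqrt{\epsilon_k/x}.\tag{15}$$

Suppose now that $4\epsilon_k\le x\le\kappa x_1$. The ratio $\pi_m/\pi_{m-1}$ is at least $4$ for $m<k$. It is at most $\epsilon_k/x\le1/4$ for $m\ge k$, and at least $\epsilon_k/(2x)$ for $m=k$. Thus $\|(I-\Pi)\psi\|^2\asymp\epsilon_k/x$, with constants independent of $\kappa$.

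The projections $E$ and $I-\Pi$ have equal rank. Each therefore maps the range of the other onto its own, with singular values at least $\sqrt{1-\|X\|^2}$. Since $\|E\Pi\psi\|\le\|X\|$, Eq. (15) with small $\kappa$ shows that the slow eigenvalues have total weight

$$\|E\psi\|^2\asymp\epsilon_k/x.$$

The same ratios show that every mark is at distance at least $\ln4>1$ from $u$. By Lemma 1, the slow eigenvalues lie in $[cx,Cx]$.

For $x<4\epsilon_k$, the slow eigenvalues are at most $10\epsilon_k$. Hence, for $C_1t_1\le t\le t_2$, the total slow contribution to $P_w(t)$ is at most

$$40\epsilon_k^2+C\epsilon_k\int_0^\infty e^{-cxt}dx\le C\epsilon_k/t.$$

It is at least $c\epsilon_k/t$, as one sees by keeping only $8c_0/t\le x\le16c_0/t$, an interval contained in $[4\epsilon_k,\kappa x_1]$.

Reflection gives the same description for $\bar x\le\kappa x_1$. Let $\xi$ be the sum of $\epsilon_k$ and its reflected counterpart. All eigenvalues that are not slow are at least $c/t_1$, so they contribute at most $P_w(t_1)e^{-c(t-t_1)/t_1}$. This proves Eq. (14). ∎

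*Proof of Theorem 1(i).* The case $\alpha=1$ is trivial. For $\alpha\ne1$, choose a large square integer $M=M(\alpha,K)$. We may assume $R\ge M$. Consider any interval $[t_1,t_2]$ with $t_2=Mt_1$ inside the window of Eq. (1).

Equation (14) cannot hold there. Indeed, for $\sqrt M\,t_1\le t\le t_2$, its exponential term is at most $P_w(t)/2$, by Eq. (1). Then $tP_w(t)$ would vary by at most an absolute factor over a range $\sqrt M$, which is impossible for $\alpha\ne1$ and large $M$.

If $\alpha>0$, Eq. (13) is also impossible, because $P_w(1)\ge P_w(t_1)\ge K^{-2}M^\alpha P_w(t_2)$. Hence every such interval contains a time with $t^2P_w(t)>c_1$. Applying this at both ends of the window, we obtain a lower bound on the amplitude:

$$At^{2-\alpha}\ge c\qquad(t_0\le t\le Rt_0).\tag{16}$$

The sum rule gives $L\ge K^{-1}A\sum_{t=t_0}^{Rt_0}t^{1-\alpha}$. Using Eq. (16) at $t=t_0$ if $\alpha\le2$, and at $t=Rt_0$ if $\alpha>2$, we find $L\ge c\mathcal L_\alpha(R)$.

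If $\alpha=0$, the sum rule gives $L\ge cA(Rt_0)^2$. Take $t_1=t_0$. If the hypothesis of the Proposition fails, then $At_0^2\ge c$ and $L\ge cR^2$. Otherwise Eq. (13) holds, and $A\ge cP_w(1)$. The Cauchy–Schwarz inequality, with Eqs. (5) and (7), gives $P_w(1)\ge1/L$. Thus $L^2\ge cR^2$. ∎

*Proof of Theorem 1(ii).* For $\alpha=0$, uniform selection gives $P_w(t)=(1-1/L)^{t-1}/L$, and we take $L=R$. For $\alpha=1$, we use the solution of the BQM with $L=2$ [3]:

$$P_w(t)=\frac{1-p^2}{4p(t-1)}\left[\Big(\frac{1+p}2\Big)^{t-1}-\Big(\frac{1-p}2\Big)^{t-1}\right]\qquad(t\ge2).$$

With $p=1-1/R$, it has exponent $1$ on $[2,2R]$.

For the other exponents, take

$$w_k\propto\begin{cases}k^{-\gamma},&0<\alpha<2,\\ 2^{-k},&\alpha=2,\\ (L+1-k)^{\gamma},&\alpha>2,\end{cases}\qquad\text{where }\gamma=\frac1{|2-\alpha|}\text{ for }\alpha\ne2.$$

For $1<\alpha\le2$, these weights are borrowed from the move-to-front model of Ref. [8].

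Let $\nu_k=\min(k,L+1-k)$, except that $\nu_k=1$ when $\alpha=2$. Neighboring weights are comparable, and direct summation, using $\alpha\ne1$, gives $\min(\epsilon_{k-1},\bar\epsilon_k)\asymp\nu_kw_k$. The interval $I_k=[\epsilon_k,\epsilon_{k-1}]$ has length $w_k$. Thus, for $1<k<L$,

$$h\asymp\nu_kw_k\ \text{ on }I_k,\qquad\theta_{k-1}-\theta_k\asymp1/\nu_k.$$

For any $k$ and $x\in I_k$, the $i$th mark on either side of $u$ is therefore at distance at least $c\min\{1,(i-1)/\nu_k\}$. For $\alpha=2$, it is at distance at least $c(i-1)$. This has two consequences.

First, $\ell\ge c\nu_k^{-1/2}$. By Lemma 1, all eigenvalues are at least $cw_k$, except possibly when $x<w_L/8$ or $\bar x<w_1/8$. In those regions, Eq. (4) bounds $\|Bg\|/\|g\|$ below by $\sqrt{\bar xw_L}-\sqrt x$ and $\sqrt{xw_1}-\sqrt{\bar x}$, respectively. So the same conclusion holds there.

Second, $r_1(x)=\sum_j\pi_{j-1}w_j\le Cw_k$. To check this for $\alpha\ne2$, put $i=|j-k|$. If $i<\nu_k/2$, then $w_j\le Cw_k$. Otherwise Eq. (3) gives $\pi_{j-1}\le Ce^{-ci}$, while $w_j\le(1+i)^\gamma w_k$. For $\alpha=2$, use instead $\pi_{j-1}\le Ce^{-ci^2}$ and $w_j\le2^iw_k$.

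Thus $\mu_x$ is supported above $cw_k$ and has mean at most $Cw_k$. Markov's inequality and Eq. (5) yield

$$c\sum_{k:\,tw_k\le c}w_k^2\le P_w(t)\le C\sum_kw_k^2e^{-ctw_k}.\tag{17}$$

Put $s_0=w_1$ if $\alpha\le2$ and $s_0=w_L$ otherwise. For a fixed large $C'$, the number of weights in $[s,C's]$ is at most $C(s/s_0)^{\alpha-2}$. It is of that order whenever $[s,C's]\subset[w_L,w_1]$. Summing Eq. (17) over geometric scales, which converges because $\alpha>0$, we get

$$P_w(t)\asymp s_0^{2-\alpha}t^{-\alpha}\qquad(1/w_1\le t\le c/w_L).$$

Finally, $w_1/w_L$ equals $L^\gamma$, or $2^{L-1}$ when $\alpha=2$. This gives the stated lengths. ∎

## IV. Avalanches

Following Ref. [5], an avalanche at threshold $x$ starts when $n$ jumps from $0$ to $1$ and ends when $n$ returns to $0$. Let $Q$ be the transition matrix of Eq. (2) restricted to $\{1,\dots,L\}$. The probability that an avalanche lasts $t$ steps is $q(t)=b_1f(t)$, where

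$$f(t)=(Q^{t-1})_{11}=\int(1-\lambda)^{t-1}\eta(d\lambda).\tag{18}$$

Here $\eta$ is a probability measure on the eigenvalues of $I-Q$. These lie in $(0,1]$, because the symmetrized form of $I-Q$ is $BB^{T}$ with row and column $0$ deleted. The quantity $q_t(x)$ of Ref. [5] differs from $q(t)$ only by a factor independent of $t$.

**Theorem 2.** *Fix $\beta>0$.*

*(i) Suppose that, for some protocol and some threshold $0<x<1$, $q$ has exponent $\beta$ over range $R$ with tolerance $K$. Then $R\le CL^2$. If the protocol is monotone, then $R\le CL$. If $\beta<1/2$, then $R\le C$. Here $C$ depends only on $\beta$ and $K$.*

*(ii) For $\beta\ge1/2$ and all large $L$, there are a protocol and a threshold that realize exponent $\beta$ with $R\ge cL^2$. There are also a monotone protocol and a threshold that realize it with $R\ge cL$. The tolerance and $c$ depend only on $\beta$.*

The proof compares $f$ with an explicit step function. For $1\le n\le L$, define

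$$\rho_n=\sum_{m<n}\frac1{h\pi_m},\qquad v_n=P_n\rho_n^2,\qquad V_n=\sum_{j=1}^nv_j,\qquad T_n=\sum_{j=1}^nV_j\Big(\frac1{\rho_j}-\frac1{\rho_{j+1}}\Big),$$

with $\rho_0=V_0=T_0=0$ and $\rho_{L+1}=\infty$. In particular,

$$T_n-T_{n-1}=\frac{V_n}{h\pi_n\rho_n\rho_{n+1}}\qquad(n<L).\tag{19}$$

Put $U(t)=v_1/V_n$ for $T_{n-1}<t\le T_n$. The following lemma is a discrete version of estimates familiar for Krein strings (see, e.g., Ref. [14]). Its proof uses the Karlin–McGregor polynomials [15].

**Lemma 4.** *The trace of the inverse of $I-Q$ restricted to $\{1,\dots,n\}$ is $T_n$. For real $0<t\le T_L$, one has $\eta([0,1/(2t)])\le4U(t)$. For integers $1\le t\le T_L$,*

$$\tfrac14U(t)\le f(t)\le C\sum_{j\ge0}e^{-2^j/4}\,U(2^{-j}t).\tag{20}$$

*Proof.* The chain has conductances $h\pi_m$, and $\rho_j$ is the resistance between $0$ and $j$. Its diagonal Green function on $\{1,\dots,n\}$ is therefore $P_j\rho_j(1-\rho_j/\rho_{n+1})$. Summation by parts gives the trace.

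Let the polynomials $\varphi_j(\lambda)$ solve the eigenvalue recursion of $I-Q$, with $\varphi_0=0$ and $\varphi_1=1$. Orthogonality of the symmetrized eigenvectors gives $\int\varphi_i\varphi_j\,d\eta=\delta_{ij}P_1/P_j$. Moreover,

$$\varphi_j(\lambda)=\frac{\rho_j}{\rho_1}\prod_i\Big(1-\frac\lambda{\lambda_i}\Big),$$

where the $\lambda_i$ are the eigenvalues on $\{1,\dots,j-1\}$.

Let $T_{n-1}<t\le T_n$. For $j\le n$ and $0\le\lambda\le1/(2t)$, the product is at least $1-\lambda T_{j-1}\ge1/2$. Thus $\Phi=\sum_{j\le n}P_j\rho_j\varphi_j$ is at least $V_n/(2\rho_1)$ on $[0,1/(2t)]$. Since $\int\Phi^2d\eta=P_1V_n$, the bound on $\eta$ follows. Splitting Eq. (18) into dyadic intervals of $\lambda$ gives the upper bound in Eq. (20).

For the lower bound, consider the chain $\tilde Q_{ij}=Q_{ij}\rho_j/\rho_i$. It is reversible with respect to $v$ and loses mass only at $L$, which we count as a step to $L+1$. It has the same diagonal Green functions as $Q$. Started at $1$, it visits every site of $\{1,\dots,n\}$ before leaving this set. Its exit time $\zeta$ therefore has mean $T_n$ from site $1$, and mean at most $T_n$ from any other site.

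The Markov property now gives $T_n\le s+T_n\Pr(\zeta>s)$. For $s=\lfloor t/2\rfloor$, this implies $\Pr(\zeta>s)\ge1/2$. By the Cauchy–Schwarz inequality,

$$f(t)\ge(Q^{2s})_{11}=\sum_j\big[(\tilde Q^s)_{1j}\big]^2\,\frac{v_1}{v_j}\ge\frac{v_1}{4V_n}.\qquad∎$$

*Proof of Theorem 2(i).* Let $f$ satisfy Eq. (1) with exponent $\beta$. Fix a large integer $M=M(\beta,K)$. We may assume that $R$ exceeds any given constant depending on $\beta$ and $K$.

*End of the window.* Suppose that all eigenvalues of $I-Q$, except possibly one, are at least $\lambda_*$. We claim that

$$Rt_0\le C/\lambda_*.\tag{21}$$

Otherwise $t_*=\lfloor Rt_0/M^3\rfloor\ge\max(t_0,1/\lambda_*)$. On $[Mt_*,M^3t_*]$, those eigenvalues contribute at most $f(t_*)e^{1-t/t_*}\le f(t)/2$. Hence $f$ is within a factor $2$ of a single exponential there.

By Eq. (1), the logarithm of this exponential drops by $\beta\ln M+O(\ln 2K)$ on each of $[Mt_*,M^2t_*]$ and $[M^2t_*,M^3t_*]$. But its second drop is exactly $M$ times the first. This is a contradiction for large $M$.

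By interlacing and Lemma 1, we may take $\lambda_*=c\Lambda$. By the trace formula, we may also take $\lambda_*=1/T_L$. Thus

$$Rt_0\le C/\Lambda,\qquad Rt_0\le CT_L.\tag{22}$$

*Comparison with $U$.* For $2t_0\le t\le Rt_0$, the eigenvalues above $M/t$ contribute at most $f(\lceil t/2\rceil)e^{-M/3}\le f(t)/2$. So $f(t)\le2\eta([0,M/t])$. Lemma 4 then gives

$$cf(t)\le f(2Mt)\le8U(t)\le32f(t)$$

for integers $t_0\le t\le cRt_0$. Since $U$ is monotone,

$$U(t)\asymp At^{-\beta}\qquad\text{for all real }t_0\le t\le cRt_0.\tag{23}$$

Within this interval, $U$ jumps by bounded factors. It also has a jump in every subinterval $[t,Ct]$, for $C$ large enough.

*Start of the window.* We show that $t_0\ge c/h$. If $x\le1/2$, choose a jump point $T_n\in[t_0,Ct_0]$. Equations (3) and (19) give

$$Ct_0\ge T_n\ge\frac{V_n}{b_{n+1}v_{n+1}}\ge\frac{V_n}{xV_{n+1}}\ge\frac cx.$$

If $x>1/2$, note that $f(Mt_0)\le1/2$, whereas $f(t)\ge(1-a_1-b_1)^{t-1}$. Hence $t_0\ge c/(\bar x+b_1)$. Suppose that $b_1>4\bar x$. Every vector with $g_0=0$ satisfies

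$$\|B^{T}g\|\ge(\sqrt{b_1}-\sqrt{\bar x})\|g\|.$$

Then Eq. (21) holds with $\lambda_*=b_1/4$, which bounds $R$ by a constant. So $b_1\le4\bar x$, and again $t_0\ge c/h$.

Combining this with Eq. (22), we obtain

$$R\le C/\ell^2\le CL^2.\tag{24}$$

For a monotone protocol, $\theta_j-\theta_{j+1}\ge w_{j+1}/\epsilon_j\ge1/L$. Then $d_N\ge(N-1)/(2L)$ and $\ell\ge1/(2\sqrt L)$. Therefore $R\le CL$.

*Restriction on the exponent.* Since $R$ is large, Eq. (24) makes $\ell$ small, so $u$ is covered. Take $i$ and $N$ from Eq. (10), and put $n_*=i+N$. By Eq. (6), the tent function $F_n=\max\{0,\min(n-i,n_*-n)\}$ has Rayleigh quotient at most $Ch/N^2\le C\Lambda$. The trace formula and Eq. (22) give

$$T_{n_*}\ge c/\Lambda\ge cRt_0.$$

For $0\le j\le j'\le n_*$, unimodality and Eq. (10) imply $\pi_{j'}\ge e^{-2}\pi_j$, and hence $P_{j'}\ge e^{-2}P_j$. Since $\rho$ increases, the numbers $z_j=h\pi_j\rho_j\rho_{j+1}v_j$ satisfy $z_{j'}\ge e^{-4}z_j$ for $1\le j\le j'\le n_*$.

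By Eq. (19), $T_j-T_{j-1}=V_jv_j/z_j\asymp(V_j^2-V_{j-1}^2)/z_j$. Consequently, for $1\le n\le n'\le n_*$,

$$T_n\ge\frac{cV_n^2}{z_n},\qquad T_{n'}-T_n\le\frac{CV_{n'}^2}{z_n},\qquad\frac{T_{n'}}{T_n}\le C\Big(\frac{V_{n'}}{V_n}\Big)^2.$$

Choose jump points $T_n\asymp t_0$ and $T_{n'}\asymp Rt_0$ in the interval of Eq. (23), with $n'\le n_*$. The last inequality becomes $R\le CR^{2\beta}$. This bounds $R$ when $\beta<1/2$. ∎

*Proof of Theorem 2(ii).* Put $\sigma=2\beta-1\ge0$. We use a drift proportional to $1/n$, as in Bessel-like random walks [16], combined with a weak link to the origin.

For the first example, take $x=1/2$ and

$$\theta_1=\ln L,\qquad\theta_m=\sigma\ln\frac m{m-1}\quad(2\le m<L).$$

These marks are nonincreasing for $L\ge2^\sigma$. They give $\pi_m=Lm^\sigma\pi_0$ for $m\ge1$. Hence $\rho_n\asymp\rho_1$ and $P_n\asymp Ln^\sigma\pi_0$ for $1\le n\le L$.

It follows that $V_n/v_1\asymp n^{2\beta}$ and, by Eq. (19), $T_n\asymp n^2$ for $n<L$. Thus $U(t)\asymp(1+t)^{-\beta}$ up to $cL^2$. Equation (20) gives $f(t)\asymp t^{-\beta}$ for $1\le t\le cL^2$.

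For the monotone example, take

$$x=\frac1L,\qquad\epsilon_1=\frac14,\qquad\epsilon_m=x\Big(1+\frac\sigma m\Big)\Big(1-\frac mL\Big)\quad(2\le m\le L).$$

For large $L$, the sequence $\epsilon_0,\dots,\epsilon_L$ is decreasing and convex, so the protocol is monotone. Equation (3) gives $\pi_m\asymp Lm^\sigma\pi_0$ for $1\le m\le\sqrt L$. Hence $P_1\asymp\pi_0$, $T_1\asymp1$, and

$$\rho_{n+1}\asymp\rho_1,\qquad V_n/v_1\asymp Ln^{2\beta},\qquad T_n\asymp Ln^2\qquad(2\le n\le\sqrt L).$$

Thus $U(t)\asymp L^{-1}(1+t/L)^{-\beta}$ for $T_1<t\le cL^2$. In Eq. (20), the terms with $2^{-j}t\le T_1$ add up to $O(e^{-ct})$, which is negligible for $t\ge L$. We conclude that $f(t)\asymp L^{\beta-1}t^{-\beta}$ for $L\le t\le cL^2$. ∎

The same calculation applies to the BQM. Fix $0<p<1$, allow constants to depend on $p$, and take the critical threshold $x=1-p$. Then $\pi_m/\pi_{m-1}=1-O(m/L)$. For $n\le\sqrt L$ we get

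$$\pi_n\asymp\pi_0,\qquad\rho_n\asymp n\rho_1,\qquad V_n/v_1\asymp n^3,\qquad T_n\asymp n^2.$$

By Eq. (20), the $t^{-3/2}$ law of Ref. [5] holds for $1\le t\le cL$. By Theorem 2, no monotone protocol improves the order of this range, at any threshold.

Without monotonicity, a simple change does improve it. Replace the random selection by execution of the lowest priority task, so that $w_1=p$ and $w_L=1-p$. At $x=1-p$, the law $\pi$ is then uniform, and the estimates above hold for all $n<L$. The $t^{-3/2}$ law extends to $cL^2$, which is the largest possible order.

## V. Final comments

We have found the order of the shortest list that sustains a prescribed power law under rank-based selection. For waiting times, the exponent $1$ is the only one that a bounded list can maintain over arbitrarily many decades. In particular, the exponent $3/2$ requires a length of order $\sqrt R$ however the selection probabilities are tuned. For avalanches, the positive exponents attainable over unbounded ranges are exactly $\beta\ge1/2$, and the range of the BQM has the optimal order among monotone protocols.

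The restriction to ranks is essential. Two-task rules that use priority values have been studied in Ref. [17], and a simple rule of this kind escapes Theorem 1. Take $L=2$, $s>0$ and a small $\delta>0$. Execute the old task, of priority $y$, with probability $\phi(y)=\delta+(1-\delta)y^s$, and execute the new task otherwise. Successive old priorities are then independent and uniform, so

$$P_w(t)\propto\int_0^1\phi(1-\phi)^{t-2}dy\asymp t^{-1-1/s}\qquad(2\le t\le1/\delta).$$

This gives any exponent above $1$ over an arbitrary range. It also confirms that the sum rule alone cannot imply Theorem 1.

We have not determined the optimal constants or their dependence on the tolerance. It also remains open whether the bounds survive when several tasks are replaced at each step, as in the annealed Bak–Sneppen model [18]. There the master equation is no longer tridiagonal, and the reversibility used here is lost in general.

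## References

[1] A.-L. Barabási, Nature **435**, 207 (2005).

[2] A. Vázquez, J. G. Oliveira, Z. Dezsö, K.-I. Goh, I. Kondor, and A.-L. Barabási, Phys. Rev. E **73**, 036127 (2006).

[3] A. Vázquez, Phys. Rev. Lett. **95**, 248701 (2005).

[4] A. Gabrielli and G. Caldarelli, Phys. Rev. Lett. **98**, 208701 (2007).

[5] C. Anteneodo, Phys. Rev. E **80**, 041131 (2009); arXiv:0907.4687.

[6] G. Grinstein and R. Linsker, Phys. Rev. Lett. **97**, 130201 (2006).

[7] A. Vazquez, *Priority queue of trapped atoms*, arXiv:2612.37166 (2026).

[8] S. Vajna, B. Tóth, and J. Kertész, *Modelling bursty time series*, New J. Phys. **15**, 103023 (2013); arXiv:1211.1175.

[9] M. Grinfeld, P. A. Knight, and A. R. Wade, J. Stat. Phys. **146**, 378 (2012).

[10] D. Chafaï and A. Joulin, Bernoulli **19**, 1855 (2013).

[11] Z. Shen, Ann. Inst. Fourier **45**, 513 (1995).

[12] S. G. Bobkov, Ann. Probab. **27**, 1903 (1999).

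[13] C. Davis and W. M. Kahan, SIAM J. Numer. Anal. **7**, 1 (1970).

[14] S. Kotani, *Krein's strings whose spectral functions are of polynomial growth*, arXiv:1304.6786 (2013).

[15] S. Karlin and J. McGregor, Illinois J. Math. **3**, 66 (1959).

[16] K. S. Alexander, Electron. J. Probab. **16**, 1 (2011).

[17] J. Komjáthy, K. Simon, and L. Vágó, *A generalization of Barabási priority model of human dynamics*, arXiv:1210.6557 (2012).

[18] J. de Boer, B. Derrida, H. Flyvbjerg, A. D. Jackson, and T. Wettig, Phys. Rev. Lett. **73**, 906 (1994).
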